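# The Price of Non-Refutability: When Can an Economic Model Be Extended without Losing Precision?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A refutable assumption can be replaced by an extension that no data distribution rejects and that leaves identified sets unchanged wherever the assumption fits. This paper asks whether precision can be preserved as well: confidence bounds should be valid under the extension and tight when the original assumption holds. We give an exact formula for the best limiting precision over all extensions. For moment inequality models with an interior point, some extension preserves inference on all bounded functionals if and only if the original model is uniformly testable. With a continuous covariate, the best limiting precision equals the bias of the best rule that uses a single observation. In the Imbens–Angrist model, inference on a class of complier outcome probabilities can be preserved if and only if the class has finite VC dimension. Every extension of that model leaves one fixed event whose probability cannot be bounded more tightly than Pr(D=1|Z=0)/Pr(D=1|Z=1), at any sample size, although the Wald estimator is root-n consistent for it under the original assumptions.

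*JEL:* C12, C14, C18, C26, C52

## 1 Introduction

Instrument monotonicity and Roy's selection rule are useful because they restrict behavior, and for the same reason data can contradict them. Liao (2020) proposes to deal with this before seeing the data. The researcher enlarges the assumption $A$ to an extension $\tilde A$ that can generate every distribution of observables. The extension is *strong* if it leaves the identified set of every parameter unchanged whenever $A$ fits. One strong extension can then serve all users of the model.

Liao shows that strong extensions exist for complete structures, and also that they can be useless in a sample. Under the maximal extension, an arbitrarily small violation of $A$ makes the identified set uninformative. He therefore asks for continuity of the identified set, and he constructs a minimal defiers extension whose estimator is asymptotically normal under smoothness, margin and tail conditions. This leaves a basic question open. Is a loss of precision a defect of particular extensions, or is it sometimes the unavoidable cost of non-refutability?

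We measure precision by confidence bounds that are valid under $\tilde A$, and we evaluate them only where $A$ holds. Each parameter gets its own bound, so no simultaneous coverage is required. We then optimize over all extensions. The paper has three sets of results.

First, we find the optimum. A non-refutable model must explain the empirical distribution of any sample exactly, and the parameter values in that explanation form an estimator. Theorem 1 shows that the limiting price of non-refutability is the smallest worst-case *bias* of such estimators. The result covers partially identified parameters.

Second, we evaluate this price in two classes of models. For moment inequalities with an interior point, the price vanishes exactly when the model is uniformly testable (Theorem 2). In that case one explicit extension works. Thus a model in this class can be made immune to rejection at no cost only if we could have tested it reliably. For restrictions imposed conditionally on a continuous covariate, the price is the bias attainable with one observation (Theorem 3). More data do not reduce it.

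Third, we treat Liao's two applications. For the model of Imbens and Angrist (1994), Theorem 4 gives the exact price for unrestricted outcome events. For a class of events of VC dimension $d$, the price is $\sqrt{d/n}$ up to logarithmic factors. The complier mean can therefore be protected, but no extension protects every parameter. For the Roy model, we compute the exact price of adding a covariate.

**Related Literature.** Masten and Poirier (2021), Li, Kédagni and Mourifié (2024), Andrews and Kwon (2024), Kaido and Molinari (2024) and Liao (2024) propose targets for refuted models. For the Imbens–Angrist model, see de Chaisemartin (2017), Dahl, Huber and Mellace (2023) and Kédagni, Wu and Cui (2024). Hounyo (2026) derives uniform inference and local lower bounds for the minimal repairs in a finite menu. These papers fix a relaxation rule and study it. To our knowledge, the best precision over all extensions has not been characterized.

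The closest idea outside econometrics is the sampling corrector of Canonne, Gouleakis and Rubinfeld (2018). They show that a corrector, a tester and a distance estimator together yield a tolerant tester. A corrector must stay close to an input that nearly satisfies the model. Our extensions are unrestricted off the model, and in Theorem 2 the existence of a test is the conclusion. Fitting rules are related to the range-preserving unbiased estimators of Hoeffding (1984).

Several tools are borrowed. Requiring coverage on a large model and short length on a submodel follows Low (1997). Resampling from an empirical distribution is a known hardness device; see Barber (2020), and Shah and Peters (2020) for hardness under continuous conditioning. Moment matching is due to Lepski, Nemirovski and Spokoiny (1999), and Blanchard, Carpentier and Gutzeit (2018) apply it to testing an orthant. These tools show that a violation cannot be detected. That alone does not suffice here, because an extension may correct a violation without detecting it. Our additional step is to hide the parameter of interest from the extension.

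Section 2 develops the theory. Sections 3 and 4 contain the applications. Proofs are in the appendices.

**Notations.** Observations are i.i.d. in a standard Borel space $\mathcal X$, and $\mathcal F$ is the set of all distributions on it. We write $Fg=\int g\,dF$ and $\|F-H\|=\sup_B|F(B)-H(B)|$. The empirical distribution of $x\in\mathcal X^m$ is $\mathbb F_x$, and that of a random sample of size $n$ is $\mathbb F_n$. We fix $\alpha\in(0,1/2)$. Constants $c,C>0$ may depend on $\alpha$ but never on $n$.

## 2 A Theory of Inference under Extended Assumptions

Let $\mathcal S$ be a universe of structures. Each $s\in\mathcal S$ generates one distribution $F_s$; incomplete structures are first completed as in Liao (2020). An assumption is a set $A\subseteq\mathcal S$, and $\mathcal M=\{F_s:s\in A\}$ is the set of distributions that do not refute it.

The parameters of interest are functions $\theta_g:\mathcal S\to[0,1]$ indexed by $g\in\mathcal G$. For $F\in\mathcal M$, the upper end of the identified set is
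$$\bar\theta_g(F)=\sup\{\theta_g(s):s\in A,\ F_s=F\}.$$
We discuss upper bounds only. Lower bounds are covered by including $1-\theta_g$ in the family.

### 2.1 The Inference Problem

**Definition 2.1.** A *fitting rule* of order $m$ is a map $\sigma:\mathcal X^m\to\mathcal S$ such that $F_{\sigma(x)}=\mathbb F_x$ for all $x$ and each $\theta_g\circ\sigma$ is measurable. An *extension* is a set $\tilde A\supseteq A$ that generates every $F\in\mathcal F$ and contains the range of a fitting rule of each order. It is *strong* if no structure in $\tilde A\setminus A$ generates a distribution in $\mathcal M$.

The requirement on fitting rules only excludes non-measurable extensions. It is automatic when $\mathcal X$ is countable.

**Definition 2.2.** For $A'\supseteq A$, the *excess length* $\ell_n(A')$ is the infimum of all $\varepsilon\ge0$ with the following property. For every $g$ there is a statistic $U_g(X_1,\dots,X_n)$ such that
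$$\Pr_{F_s}\big(\theta_g(s)\le U_g\big)\ge1-\alpha\quad\text{for all }s\in A',\tag{2.1}$$
$$\Pr_F\big(U_g\le\bar\theta_g(F)+\varepsilon\big)\ge1-\alpha\quad\text{for all }F\in\mathcal M.\tag{2.2}$$
The *price of non-refutability* is $\rho_n=\inf_{\tilde A}\ell_n(\tilde A)$, where the infimum runs over all extensions.

This criterion is lenient. The bound may be uninformative when $A$ fails, and the extension may depend on $n$ and need not be strong. Both $\ell_n$ and $\rho_n$ are nonincreasing in $n$.

### 2.2 The Price of Non-Refutability

**Definition 2.3.** The *fitting bias* of order $m$ is
$$b_m=\inf_\sigma\ \sup_{g\in\mathcal G,\,F\in\mathcal M}\Big(E_F\,\theta_g\big(\sigma(X_1,\dots,X_m)\big)-\bar\theta_g(F)\Big)_+ ,$$
where $\sigma$ ranges over fitting rules of order $m$. Put $b=\inf_m b_m$.

**Assumption 2.1.**

1. For each $m$, the set $\{x\in\mathcal X^m:\mathbb F_x\in\mathcal M\}$ is measurable, and some fitting rule maps it into $A$.
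2. For every fitting rule $\sigma$ and every $F\in\mathcal F$, some structure $s_{\sigma,F}$ generates $F$ and satisfies $\theta_g(s_{\sigma,F})=E_F\theta_g(\sigma(X_1,\dots,X_m))$ for all $g$.

The first condition concerns measurability. The second holds when structures are latent distributions, the universe is closed under mixtures, and the parameters are expectations. It does not require $A$ or $\mathcal M$ to be convex.

**Theorem 1.**

(a) *For every extension $\tilde A$ and every $n$, $\ \ell_n(\tilde A)\ge\max\{\ell_n(A),b\}$.*

(b) *Under Assumption 2.1,*
$$\lim_{n\to\infty}\rho_n=\max\Big\{\lim_{n\to\infty}\ell_n(A),\ b\Big\},$$
*and strong extensions come arbitrarily close to this limit.*

The first term is the difficulty already present under $A$. The second is the cost of extending it. In part (b) the extension may depend on how close to the limit we wish to come. In all the remaining results, a single extension attains the upper bound for all $n$.

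### 2.3 Moment Inequalities: Extension and Testing

Suppose $\mathcal M$ is defined by countably many inequalities on moments of $[0,1]$-valued functions. Suppose also that some $F_0$ satisfies all of them with slack at least $\kappa\in(0,1]$. After centering and rescaling,
$$\mathcal M=\{F:Fh\le1\ \text{ for all }h\in\mathcal H\},\qquad F_0h=0,\qquad \sup h-\inf h\le1/\kappa.\tag{2.3}$$
The violation $v(F)=\sup_h(Fh-1)_+$ is convex and $(1/\kappa)$-Lipschitz in total variation.

We use the *fitted-distribution universe*. A structure is a pair $(H,F)\in\mathcal M\times\mathcal F$, where $F$ is observed and $H$ is the distribution that the economic model attributes to the population. The assumption $A$ says $H=F$. The parameters are $\theta_g=Hg$ for all measurable $g:\mathcal X\to[0,1]$. Every way of assigning a pseudo-true distribution to $F$ is an extension in this universe. Under $A$, sample means give $\ell_n(A)\le Cn^{-1/2}$.

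One strong extension is the *shrinkage extension* $\{(R(F),F):F\in\mathcal F\}$, where
$$R(F)=F_0+\frac{F-F_0}{1+v(F)} .$$

**Theorem 2.** *Under (2.3), the following are equivalent.*

1. *$\rho_n\to0$.*
2. *$\mathcal M$ is uniformly testable: for each $\varepsilon>0$ there are tests whose error probabilities tend to zero uniformly over $\mathcal M$ and over $\{F:v(F)\ge\varepsilon\}$.*
3. *$t_n\equiv\sup_{F\in\mathcal M}E_F\,v(\mathbb F_n)\to0$.*
4. *$e_n\equiv\sup_{F\in\mathcal F}\sup_g E_F|R(\mathbb F_n)g-R(F)g|\to0$.*

*Moreover, $e_n\le t_n+(1+1/\kappa)n^{-1/2}$.*

Statement 1 allows any extension and asks for precision only on $\mathcal M$. Statement 4 gives uniform consistency everywhere for one explicit extension. The map $R$ is always Lipschitz in total variation, so continuity of the identified set in that metric does not by itself protect inference.

**Example 1 (Stochastic dominance).** Let $X=(Y^a,Y^b)$ with both components in $[0,1]^j$. Require $\Pr(Y^a\in B)\le\Pr(Y^b\in B)$ for every finite union $B$ of upper orthants with nonzero rational corners. Then (2.3) holds with $h=1+\mathbb 1_B(y^a)-\mathbb 1_B(y^b)$, $\kappa=1/2$, and $F_0$ the point mass at $(\mathbf 0,\mathbf 1)$.

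For $j=1$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $t_n\le Cn^{-1/2}$, so the extension is costless. For $j\ge2$, let $Y^a$ and $Y^b$ be independent and uniform on $k$ mutually incomparable rational points. With probability at least $1-n^2/k$ the two samples share no value, and then $v(\mathbb F_n)=1$. Hence $t_n=1$, and no extension preserves inference.

The interior point cannot be dropped from Theorem 2. Exchangeability of two real outcomes is not uniformly testable in total variation, yet symmetrizing $F$ extends it at no cost.

### 2.4 Restrictions Conditional on a Covariate

Start from a base model for a variable $W$ with finitely many values and a finite index set $\mathcal G$. Assume that $\mathcal M$ is closed and that $\{(F_s,\theta(s)):s\in\mathcal S\}$ is compact and convex, where $\theta=(\theta_g)_{g\in\mathcal G}$. Let $b_1$ be the fitting bias of order one in this base model.

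Now add an observed covariate $V$ with values in an infinite standard Borel space. A structure consists of the distribution $Q$ of $V$ and a base structure $s(v)$ for each $v$, with $(F_{s(v)},\theta(s(v)))$ measurable in $v$. The assumption is that $s(v)\in A$ for all $v$. The parameters are the aggregates $\int\theta_{g(v)}(s(v))\,dQ(v)$, one for each measurable choice $v\mapsto g(v)$. Write $\rho_n^V$ for the price in this model.

**Theorem 3.** *For every $n$, $\rho_n^V\ge b_1$. If the base parameters are identified linearly, meaning $\theta_g(s)=F_sh_g$ on $A$ for some functions $h_g$, then one strong extension has excess length at most $b_1+Cn^{-1/2}$.*

Under linear identification there is thus no intermediate case. The price is of order at most $n^{-1/2}$, or it never vanishes.

**Corollary 2.1.** *Let the base model be the fitted-distribution universe of a closed convex set $\mathcal M$, with the probabilities of events as parameters. Then $\rho_n^V\to0$ if and only if $\mathcal M$ is the convex hull of distributions with pairwise disjoint supports.*

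For example, let $W\in\{-1,1,2\}$ and impose $E[W|V]=0$. The two extreme points of $\mathcal M$ both charge $-1$, so no extension preserves inference.

## 3 Application to Treatment Effects

Let $X=(Y,D,Z)$ with $Y$ real and $D,Z$ binary. A structure is any joint distribution of $Z$, the potential treatments $D(z)$ and the potential outcomes $Y(d,z)$. The Imbens–Angrist assumption $A$ imposes independence of $Z$, exclusion, and $D(1)\ge D(0)$.

We treat the first stage as known, which only strengthens the lower bounds. In this section $\mathcal F$ consists of the distributions with
$$\Pr(Z=1)=p,\qquad\Pr(D=1|Z=0)=\pi_a,\qquad\Pr(D=1|Z=1)=\pi_a+\pi_c,$$
where $0<p<1$, $\pi_a,\pi_c>0$ and $\pi_a+\pi_c<1$. An extension is any $\tilde A\supseteq A$ that generates all of them; no measurability condition is needed. Constants may depend on $(p,\pi_a,\pi_c)$. Put
$$r=\frac{\pi_a}{\pi_a+\pi_c}=\frac{\Pr(D=1|Z=0)}{\Pr(D=1|Z=1)} .$$

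Let $P_z$ be the distribution of $Y$ given $D=1$ and $Z=z$. The object of interest is the outcome distribution of treated compliers,
$$\nu_s(B)=\Pr\big(Y\in B\mid D(1)=1,\,D(0)=0,\,Z=1\big),$$
with $\nu_s=P_1$ if the conditioning event is null. In every structure $\nu_s\ll P_1$. Under $A$, it equals the Wald measure
$$\nu^W=\frac{P_1-rP_0}{1-r}.$$
Nonnegativity of $\nu^W$ is one of the testable implications in Kitagawa (2015).

For a class $\mathcal C$ of Borel sets, the parameters are $\nu_s(B)$ and $1-\nu_s(B)$ for $B\in\mathcal C$. Each $\nu^W(B)$ is the mean of a bounded function of $X$. Hence $\ell_n(A)\le Cn^{-1/2}$ for every class $\mathcal C$.

**Theorem 4.**

(a) *If $\mathcal C$ has infinite VC dimension, then for all $n$,*
$$r\le\rho_n\le r+Cn^{-1/2}.$$

(b) *For every extension $\tilde A$ there is one Borel set $B$ such that $\ell_n(\tilde A)\ge r$ for all $n$, when $\nu_s(B)$ is the only parameter.*

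(c) *If $\mathcal C$ is countable with VC dimension $1\le d<\infty$, then one strong extension has $\ell_n\le C\sqrt{d/n}$ for all $n$. If $d$ exceeds an absolute constant, then*
$$\rho_n\ge\frac{c}{(\log d)^2}\min\Big\{1,\sqrt{\frac{d\log d}{n}}\Big\}.$$

The constant $r$ is typically large. Treatment rates of $0.24$ and $0.30$ give $r=0.8$. The upper bound in (a) is attained by setting $\nu_s=P_1$ whenever $A$ is refuted. In the worst case, then, no extension does better than ignoring the outcomes in the arm $Z=0$.

Part (c) says that non-refutability costs about as much as a simultaneous confidence band over $\mathcal C$, even though only one probability is reported. We do not close the logarithmic gap.

**Remark 3.1.** Take $Y\in[0,1]$ and let $\mathcal C$ be the rational half-lines. The extension in (c) keeps the complier mean within the distance $\omega(F)$ of Appendix B.3 from its Wald value. It therefore gives valid intervals for that mean, of length $O(n^{-1/2})$ under $A$. The obstruction is the demand that one extension serve every parameter.

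**Remark 3.2.** Part (b) does not rely on atoms. In its proof each point can be replaced by a smooth bump on its own short open interval, which makes $B$ open. The resulting densities obey no common smoothness bound. There is no conflict with Liao's normal limit, which holds at a fixed distribution under additional conditions.

## 4 Application to Binary Outcome Sector Choice

Consider the binary Roy model of Mourifié, Henry and Méango (2020), with the instrument condition used by Liao (2020). A structure is a distribution $G$ of the binary variables $(Y(1),Y(0),D,Z)$, and $Y=Y(D)$. Write $G_{y,z}=G(Y(1)=Y(0)=y,\ Z=z)$. The universe maintains
$$G_{0,1}\le G_{0,0},\qquad G_{1,1}\ge G_{1,0}.$$
For a balanced instrument, this says that $Z=1$ makes failure in both sectors less likely and success in both more likely. The assumption $A$ adds $\Pr(Z=1)=1/2$ and efficient selection, $Y=\max\{Y(1),Y(0)\}$.

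The parameter is the effect of the instrument on failure in both sectors, $\Delta=2(G_{0,0}-G_{0,1})$. Under $A$,
$$\Delta=\Pr(Y=0|Z=0)-\Pr(Y=0|Z=1)\in[0,1].$$
We take $\theta_+=\Delta/2$ and $\theta_-=1-\Delta/2$. With a covariate, the aggregates of Section 2.4 compare the total effect in a subgroup with that in its complement.

**Proposition 4.1.** *Without a covariate, $\rho_n\le Cn^{-1/2}$. With a covariate, $1/4\le\rho_n^V\le1/4+Cn^{-1/2}$.*

On the scale of $\Delta$, the unavoidable excess is $1/2$. Under $A$ alone, each of these comparisons is estimated by a sample mean.

## References

Andrews, D. W. K. and S. Kwon (2024). Misspecified moment inequality models: Inference and diagnostics. *Review of Economic Studies* 91.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Blanchard, G., A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics* 12.

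Canonne, C. L., T. Gouleakis and R. Rubinfeld (2018). Sampling correctors. *SIAM Journal on Computing* 47.

Dahl, C. M., M. Huber and G. Mellace (2023). It is never too LATE. *Econometrics Journal* 26.

de Chaisemartin, C. (2017). Tolerating defiance? *Quantitative Economics* 8.

Hoeffding, W. (1984). Range preserving unbiased estimators in the multinomial case. *Journal of the American Statistical Association* 79.

Hounyo, U. (2026). Inference after model refutation. arXiv:2611.15552.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Kaido, H. and F. Molinari (2024). Information based inference in models with set-valued predictions and misspecification. arXiv:2401.11046.

Kédagni, D., H. Wu and Y. Cui (2024). Robust identification in randomized experiments with noncompliance. arXiv:2408.03530.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

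Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Li, L., D. Kédagni and I. Mourifié (2024). Discordant relaxations of misspecified models. *Quantitative Economics* 15.

Liao, M. (2020). Extending economic models with testable assumptions: Theory and applications. arXiv:2002.10415.

Liao, M. (2024). Robust Bayesian method for refutable models. arXiv:2401.04512.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Masten, M. A. and A. Poirier (2021). Salvaging falsified instrumental variable models. *Econometrica* 89.

Mourifié, I., M. Henry and R. Méango (2020). Sharp bounds and testability of a Roy model of STEM major choices. *Journal of Political Economy* 128.

Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

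Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

## A Proofs in Section 2

### A.1 Lemmas

For odd $J$, put $\eta_J=\exp\{-2J(1/2-\alpha)^2\}$.

**Lemma A.1.** *If $\varepsilon>\ell_n(A')$, there are statistics based on $Jn$ observations that satisfy (2.1) and (2.2) with $\eta_J$ in place of $\alpha$.*

*Proof.* Take the median of $J$ independent copies of $U_g$ and apply Hoeffding's inequality. ∎

**Lemma A.2.** *Let $\varepsilon>\ell_n(A')$. Let $s$ be a random element of $A'$ and $F$ a random element of $\mathcal M$. Suppose the unconditional distributions of $Jn$ draws from $F_s$ and of $Jn$ draws from $F$ are within $\zeta$ in total variation. Then for every $g$ and every number $a$,*
$$\Pr\big(\theta_g(s)>a+\varepsilon\big)\le\Pr\big(\bar\theta_g(F)>a\big)+2\eta_J+\zeta .$$

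*Proof.* Let $U$ be the statistic from Lemma A.1. With data from $F_s$, the left side is at most $\eta_J+\Pr(U>a+\varepsilon)$. Switching to data from $F$ changes the last probability by at most $\zeta$. With those data it is at most $\eta_J+\Pr(\bar\theta_g(F)>a)$. ∎

The next lemma is the main step in Theorem 2. A nearly unbiased estimator with values in $\mathcal M$ must reproduce a hidden fraction of the sample points. It cannot tell which points these are, so it must reproduce all of them.

**Lemma A.3.** *Assume (2.3). Let $K:\mathcal X^m\to\mathcal M$ be a symmetric Markov kernel, and write $K(F)=\int K\,dF^m$. Suppose $\|K(F')-F'\|\le\varepsilon$ for all $F'\in\mathcal M$. Let $F\in\mathcal M$ and $\lambda\in(0,1)$ satisfy $(1-\lambda)F+\lambda H\in\mathcal M$ for all $H\in\mathcal F$. Then for all $N\ge1$, $M>m$ and $\tau>0$,*
$$\kappa\,E_Fv(\mathbb F_M)\le\varepsilon+\frac\varepsilon\lambda+\frac{m^3}{2N}+\frac{N\tau}\lambda+m^2\tau+\frac{m^{3/2}+m^{1/2}/\tau}{\sqrt M}.$$

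*Proof.* Let $\Lambda=\{x:F\{x\}\le\tau\}$. Its complement has at most $1/\tau$ points. Define
$$w(x)=m\int K(x,x_2,\dots,x_m)\{x\}\,dF^{m-1},\qquad B_0=\{x\in\Lambda:w(x)<1\},\qquad\beta=\int_{B_0}(1-w)\,dF .$$

**Step 1. A bound on $\beta$.** Draw $\xi_1,\dots,\xi_N$ from $F$. Put $F'=(1-\lambda)F+\lambda\mathbb F_\xi$, which lies in $\mathcal M$, and $B=B_0\cap\{\xi_1,\dots,\xi_N\}$. For every $\xi$ we have $K(F')(B)\ge F'(B)-\varepsilon\ge\lambda\mathbb F_\xi(B_0)-\varepsilon$. Hence
$$E\,K(F')(B)\ge\lambda F(B_0)-\varepsilon.\tag{A.1}$$

To bound the left side from above, draw independent indices $I_1,\dots,I_m$. Each equals $0$ with probability $1-\lambda$ and each of $1,\dots,N$ with probability $\lambda/N$. Let $Z_j=\xi_{I_j}$ if $I_j\ne0$, and let $Z_j$ be a fresh draw from $F$ otherwise. Draw $Y$ from $K(Z_1,\dots,Z_m)$. Then
$$E\,K(F')(B)=\Pr(Y\in B)\le\sum_{i=1}^N\Pr(Y=\xi_i\in B_0).$$

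If $i$ is not among the indices, then $Y$ is independent of $\xi_i$, and $Y=\xi_i\in\Lambda$ has probability at most $\tau$.

Otherwise $I_j=i$ for some $j$. Given $I_j=i$, a nonzero index is repeated with probability at most $m^2/(2N)$. Given indices with no such repetition, $Z_1,\dots,Z_m$ are i.i.d. from $F$, and $Y=Z_j\in B_0$ has probability $m^{-1}\int_{B_0}w\,dF$.

Summing over $i$ and $j$ gives
$$E\,K(F')(B)\le N\tau+\lambda\int_{B_0}w\,dF+\frac{\lambda m^3}{2N}.$$
Together with (A.1),
$$\beta\le\frac\varepsilon\lambda+\frac{N\tau}\lambda+\frac{m^3}{2N}.\tag{A.2}$$

**Step 2. The empirical distribution is close to $\mathcal M$.** Draw $X_1,\dots,X_M$ from $F$. Let $\bar K$ be the average of $K(X_S)$ over the $m$-element subsets $S$ of $\{1,\dots,M\}$. By convexity $\bar K\in\mathcal M$, so $\kappa v(\mathbb F_M)\le\|\mathbb F_M-\bar K\|$. Put
$$w_i=m\binom{M-1}{m-1}^{-1}\sum_{S\ni i}K(X_S)\{X_i\}\;\mathbb 1\{X_j\ne X_i\text{ for all }j\in S\setminus\{i\}\}.$$
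Since $m/\binom{M-1}{m-1}=M/\binom Mm$, we have $\bar K\{x\}\ge M^{-1}\sum_{i:X_i=x}w_i$. Therefore
$$\|\mathbb F_M-\bar K\|\le\frac1M\sum_{i=1}^M(1-w_i)_+\mathbb 1\{X_i\in\Lambda\}+\sum_{x\notin\Lambda}\big(\mathbb F_M\{x\}-\bar K\{x\}\big)_+ .$$

Recall that a U-statistic of order $j$ in $M$ variables has variance at most $j/M$ times that of its kernel. Given $X_i=x\in\Lambda$, the variable $w_i$ is a U-statistic with kernel in $[0,m]$. Its mean is at least $w(x)-m^2\tau$ and its variance is at most $m^3/M$. So the first sum has expectation at most $\beta+m^2\tau+m^{3/2}/\sqrt M$.

For $x\notin\Lambda$, the standard deviations of $\mathbb F_M\{x\}$ and $\bar K\{x\}$ are each at most $\frac12\sqrt{m/M}$. Their means satisfy $\sum_{x\notin\Lambda}(F\{x\}-K(F)\{x\})_+\le\varepsilon$. So the second sum has expectation at most $\varepsilon+\tau^{-1}\sqrt{m/M}$. Now apply (A.2). ∎

### A.2 Proof of Theorem 1

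(a) The bound $\ell_n(\tilde A)\ge\ell_n(A)$ follows from $A\subseteq\tilde A$.

Let $\varepsilon>\ell_n(\tilde A)$, and let $\sigma$ be a fitting rule of order $m$ with values in $\tilde A$. Fix $F\in\mathcal M$, draw $X_1,\dots,X_m$ from $F$, and put $s=\sigma(X_1,\dots,X_m)$. Sampling from $F_s$ means resampling these points with replacement. If no index is repeated, the resampled points are i.i.d. from $F$. So Lemma A.2 applies with $\zeta=(Jn)^2/(2m)$ and $a=\bar\theta_g(F)$. Since $\theta_g\in[0,1]$,
$$E\,\theta_g(s)\le\bar\theta_g(F)+\varepsilon+2\eta_J+\frac{(Jn)^2}{2m}.$$
This holds for all $g$ and $F$. Letting $m\to\infty$ and then $J\to\infty$ gives $b\le\varepsilon$.

(b) Let $\varepsilon>\max\{\lim_n\ell_n(A),b\}$. Choose a fitting rule $\sigma$, of some order $m$, with worst-case bias below $\varepsilon$. Define
$$\tilde A=A\cup\{s_{\sigma,F}:F\notin\mathcal M\}.$$
This is a strong extension. Its fitting rules use Assumption 2.1(1) where $\mathbb F_x\in\mathcal M$ and $s_{\sigma,\mathbb F_x}$ elsewhere.

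By Lemma A.1, for large $n$ there is a statistic $U'_g$ that satisfies (2.1) for $A$ and (2.2), each with error probability $\alpha/2$. Let $U''_g$ be the average of $\theta_g\circ\sigma$ over $\lfloor n/m\rfloor$ disjoint blocks, plus $\delta_n=\{\log(2/\alpha)/(2\lfloor n/m\rfloor)\}^{1/2}$.

By Hoeffding's inequality, $U''_g\ge\theta_g(s_{\sigma,F})$ with probability at least $1-\alpha/2$ under any $F$. For $F\in\mathcal M$, also $U''_g\le\bar\theta_g(F)+\varepsilon+2\delta_n$ with probability at least $1-\alpha/2$. The statistic $\max\{U'_g,U''_g\}$ shows that $\ell_n(\tilde A)\le\varepsilon+2\delta_n$. Finally, $\delta_n\to0$. ∎

### A.3 Proof of Theorem 2

**1 ⇒ 3.** By Theorem 1(a), $b=0$. Fix $\varepsilon\in(0,1)$ and take a fitting rule with bias below $\varepsilon$. Its first component is a Markov kernel $K:\mathcal X^m\to\mathcal M$ with $\|K(F)-F\|\le\varepsilon$ on $\mathcal M$. Averaging over permutations makes $K$ symmetric without changing $K(F)$.

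For $F\in\mathcal M$, put $\delta=\sqrt\varepsilon$, $\lambda=\delta\kappa$ and $F'=(1-\delta)F+\delta F_0$. Each $h$ is at most $1/\kappa$, so for every $H$,
$$\big((1-\lambda)F'+\lambda H\big)h\le1-\delta+\lambda/\kappa=1.$$
Thus Lemma A.3 applies to $F'$. Samples from $F$ and $F'$ can be coupled so that each observation differs with probability at most $\delta$. Hence $\kappa E_Fv(\mathbb F_M)\le\kappa E_{F'}v(\mathbb F_M)+\delta$.

The bound in Lemma A.3 does not depend on $F$. Let $M\to\infty$, then $\tau\to0$, then $N\to\infty$. We obtain
$$\kappa\limsup_Mt_M\le\sqrt\varepsilon+\varepsilon+\sqrt\varepsilon/\kappa,$$
and $\varepsilon$ is arbitrary.

**3 ⇒ 2.** For every $F$, convexity gives $Ev(\mathbb F_n)\ge v(F)$. Changing one observation changes $v(\mathbb F_n)$ by at most $1/(\kappa n)$, so the Efron–Stein inequality gives $\operatorname{Var}v(\mathbb F_n)\le1/(\kappa^2n)$. Reject when $v(\mathbb F_n)>\varepsilon/2$. The two error probabilities are at most $2t_n/\varepsilon$ and $4/(\kappa^2n\varepsilon^2)$.

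**2 ⇒ 1.** Use the shrinkage extension, for which $\|R(F)-F\|\le v(F)$. Set $U_g=1$ if the test at separation $\varepsilon$ rejects, and $U_g=\min\{1,\mathbb F_ng+\varepsilon+Cn^{-1/2}\}$ otherwise. For large $n$ this bound is valid both when $v(F)<\varepsilon$ and when $v(F)\ge\varepsilon$. Its excess on $\mathcal M$ is at most $\varepsilon+2Cn^{-1/2}$ with probability at least $1-\alpha$.

**3 ⇒ 4.** Let $\psi=1+v$ and fix any $F$. Replace each observation independently by a draw from $F_0$ with probability $1-1/\psi(F)$. The new sample is i.i.d. from $R(F)\in\mathcal M$.

Given the old sample, the new empirical distribution has mean $F_0+(\mathbb F_n-F_0)/\psi(F)$. The value of $\psi$ at this mean is at least $\psi(\mathbb F_n)/\psi(F)$. By Jensen's inequality,
$$1\le E\,\psi(\mathbb F_n)/\psi(F)\le1+t_n.$$
With the variance bound above, $E|\psi(\mathbb F_n)/\psi(F)-1|\le t_n+1/(\kappa\sqrt n)$. Since $\psi\ge1$,
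$$|R(\mathbb F_n)g-R(F)g|\le|\mathbb F_ng-Fg|+|\psi(\mathbb F_n)/\psi(F)-1|.$$
Taking expectations gives the stated bound on $e_n$.

**4 ⇒ 1.** Take $U_g=R(\mathbb F_n)g+e_n/\alpha$ and apply Markov's inequality. ∎

### A.4 Proof of Theorem 3

Let $\Theta_w=\{\theta(s):F_s=\delta_w\}$, which is compact and convex. A base fitting rule of order one amounts to a choice of $T(w)\in\Theta_w$ for each $w$.

**Lower bound.** Assume $b_1>0$ and fix $\eta>0$. By the minimax theorem (Sion, 1958), there is a finitely supported prior $\Pi$ on pairs $(\mu,g)\in\mathcal M\times\mathcal G$ such that
$$\sum_w\min_{t\in\Theta_w}E_\Pi[\mu(w)t_g]-E_\Pi\bar\theta_g(\mu)\ge b_1-\eta.\tag{A.3}$$

Let $Q$ be uniform on $k$ covariate values. For each value $v$, draw $(\mu_v,g(v))$ independently from $\Pi$, and let $W$ given $V=v$ have distribution $\mu_v$. This distribution satisfies the conditional assumption. The upper end of the identified set for the aggregate indexed by $g(\cdot)$ has prior mean $E_\Pi\bar\theta_g(\mu)$.

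Take any fitting rule of order $m$ in the covariate model. With probability at least $1-m^2/(2k)$, the values $V_1,\dots,V_m$ are distinct. The fitted structure at $V_i$ must then generate $\delta_{W_i}$. So the fitted aggregate is $m^{-1}\sum_it^{(i)}_{g(V_i)}$, where $t^{(i)}\in\Theta_{W_i}$ depends only on the sample.

Given such a sample, $g(V_i)$ has the posterior distribution of $g$ after the single observation $W_i$. Hence, given distinct covariates, the fitted aggregate has mean at least the sum over $w$ in (A.3). The bias averaged over the prior is therefore at least $b_1-\eta-m^2/(2k)$, and some realization of the prior has at least this bias.

Letting $k\to\infty$ and $\eta\to0$ shows that the fitting bias of every order is at least $b_1$. Apply Theorem 1(a).

**Upper bound.** Let $T$ attain $b_1$. For each $F$ that refutes the conditional assumption, add a structure with
$$F_{s(v)}=F(\cdot|v),\qquad\theta(s(v))=\sum_wF(w|v)T(w).$$
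It exists by convexity. Its aggregates are $E_FT_{g(V)}(W)$, while under the assumption the aggregates are $E_Fh_{g(V)}(W)$. Let $U$ be the larger of the two corresponding sample means plus $Cn^{-1/2}$. This bound is valid. When the assumption holds, the first expectation exceeds the second by at most $b_1$. ∎

### A.5 Proof of Corollary 2.1

By Theorem 3, $\rho_n^V\to0$ if and only if $b_1=0$. This means that some Markov matrix $T$ has all its rows in $\mathcal M$ and satisfies $\mu T=\mu$ for all $\mu\in\mathcal M$.

If $T$ exists, every stationary distribution of $T$ is a mixture of its rows and so lies in $\mathcal M$. Thus $\mathcal M$ is the set of stationary distributions of $T$. This set is the convex hull of the invariant distributions of the recurrent classes, whose supports are disjoint.

Conversely, suppose $\mathcal M$ has extreme points with disjoint supports. Let $T(w)$ be the extreme point whose support contains $w$, or any element of $\mathcal M$ if there is none. ∎

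## B Proofs in Section 3

### B.1 A Lemma

Let $\mathcal N(F)$ be the set of probability measures $\nu$ with $(1-r)\nu\le P_1$.

**Lemma B.1.** *For every $F$ and $\nu\in\mathcal N(F)$, some structure generates $F$, satisfies exclusion and monotonicity, and has $\nu_s=\nu$. If $\nu^W\ge0$ and all untreated outcomes equal zero, then $F\in\mathcal M$.*

*Proof.* Let $Q_z$ be the distribution of $Y$ given $D=0$ and $Z=z$. In both arms, give always-takers, compliers and never-takers the shares $\pi_a$, $\pi_c$ and $1-\pi_a-\pi_c$.

Compliers have $(Y(1),Y(0))\sim\nu\otimes Q_0$ in both arms. Always-takers have $Y(1)\sim(P_1-(1-r)\nu)/r$ if $Z=1$, and $Y(1)\sim P_0$ if $Z=0$. Never-takers have $Y(0)\sim Q_z$ in arm $z$. Set the remaining potential outcomes to zero.

If $\nu=\nu^W$ and $Q_0=Q_1$, this structure also makes $Z$ independent of types and potential outcomes. ∎

In the lower bounds below, all untreated outcomes equal zero, so $F$ is described by $(P_1,P_0)$. Given an extension $\tilde A$, we select for each $F$ one structure in $\tilde A$ that generates it, and write $R(F)$ for its complier distribution.

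### B.2 Proof of Theorem 4(a) and (b)

**Upper bound.** For each $F\notin\mathcal M$, add the structure of Lemma B.1 with $\nu=P_1$. Both $P_1(B)$ and $\nu^W(B)$ are means of bounded functions of $X$. Let $U$ be the larger of the two sample means plus $Cn^{-1/2}$. This bound is valid, and on $\mathcal M$,
$$P_1(B)-\nu^W(B)=r\big(P_0(B)-\nu^W(B)\big)\le r.$$
The same argument applies to complements.

**Lower bound.** Let $\Omega$ be a set of $N^2$ outcome values, and write $u_S$ for the uniform distribution on a set $S$. Draw a uniformly random $N$-element subset $\Xi\subset\Omega$. Then draw a uniformly random subset $S\subset\Xi$ of size $N_1=\lfloor(1-r)N\rfloor$, with $N$ large enough that $N_1\ge1$. Define
$$F^1_\Xi:\ (P_1,P_0)=(u_\Xi,\,u_\Omega),\qquad\quad F^0_S:\ (P_1,P_0)=\big((1-r)u_S+ru_\Omega,\ u_\Omega\big).$$
By Lemma B.1, $F^0_S\in\mathcal M$, with complier distribution $u_S$.

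The measure $R(F^1_\Xi)$ is carried by $\Xi$ and does not depend on $S$. Therefore
$$E\big[R(F^1_\Xi)(\Omega\setminus S)\mid\Xi\big]=1-N_1/N\ge r.$$
So we can fix one set $S$ such that $E[R(F^1_\Xi)(\Omega\setminus S)\mid S]\ge r$. From now on we condition on this $S$.

Compare $q$ draws from $F^1_\Xi$, mixed over $\Xi$, with $q$ draws from $F^0_S$. They differ only in the outcomes with $D=Z=1$. In the first case such an outcome is uniform on $S$ with probability $N_1/N$, and uniform on $\Xi\setminus S$ otherwise. In the second it is uniform on $S$ with probability $1-r$, and uniform on $\Omega$ otherwise.

The choices of component can be coupled except with probability $q/N$. The draws from $\Xi\setminus S$ are distinct except with probability $q^2/(2rN)$. The draws from $\Omega$ are distinct and avoid $S$ except with probability $q/N+q^2/(2N^2)$. Outside these exceptions, both form a uniform sample without replacement from $\Omega\setminus S$. Hence the total variation distance is at most $3q^2/(rN)$.

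Let $B$ be any Borel set with $B\cap\Omega=\Omega\setminus S$. Its complier probability under $F^0_S$ is zero. Suppose $\nu_s(B)$ is among the parameters and $\varepsilon>\ell_n(\tilde A)$. Lemma A.2 with $a=0$ gives
$$r\le E\big[R(F^1_\Xi)(B)\mid S\big]\le\varepsilon+2\eta_J+\frac{3(Jn)^2}{rN}.\tag{B.1}$$

For (a), choose $\Omega$ shattered by $\mathcal C$, so that $B$ can be taken in $\mathcal C$.

For (b), choose disjoint sets $\Omega_N$ for all large $N$, with corresponding subsets $S_N$, and put $B=\bigcup_N(\Omega_N\setminus S_N)$. The sets $S_N$ do not depend on $n$ or $J$, so (B.1) holds for this one $B$ and all large $N$.

In both cases, let $N\to\infty$ and then $J\to\infty$. ∎

### B.3 Proof of Theorem 4(c): Upper Bound

Define
$$\omega(F)=\min_{\nu\in\mathcal N(F)}\ \sup_{B\in\mathcal C}|\nu(B)-\nu^W(B)| .$$
The minimum is attained because the densities $d\nu/dP_1$ form a weak-* compact convex set and the objective is lower semicontinuous. On $\mathcal M$ we have $\nu^W\in\mathcal N(F)$, so $\omega=0$. For each $F\notin\mathcal M$, add the structure of Lemma B.1 with a minimizing $\nu$. This defines a strong extension.

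Let $\mathcal K$ be the convex hull of $\{\pm\mathbb 1_B:B\in\mathcal C\}$. For $f\in\mathcal K$, the maximum of $\nu f$ over $\mathcal N(F)$ is the mean of the upper $(1-r)$ tail of $f$ under $P_1$. It equals $\min_{|t|\le1}\{t+P_1(f-t)_+/(1-r)\}$. The minimax theorem then gives
$$\omega(F)=\sup_{f\in\mathcal K,\ |t|\le1}F\phi_{f,t},$$
$$\phi_{f,t}(X)=\frac{f(Y)D}{\pi_c}\Big(\frac Zp-\frac{1-Z}{1-p}\Big)-t-\frac{(f(Y)-t)_+DZ}{p\,\pi_c}.$$
The supremum can be restricted to a countable set, so $\hat\omega=\sup_{f,t}\mathbb F_n\phi_{f,t}$ is measurable.

A class of sets of VC dimension $d$ has Rademacher complexity at most $C\sqrt{d/n}$ under every distribution (see van der Vaart and Wellner, 1996). Taking the symmetric convex hull does not change this bound. By the contraction inequality, subtracting $t$, taking positive parts and multiplying by bounded weights change it only by a constant factor. Symmetrization therefore yields $E|\hat\omega-\omega(F)|\le C\sqrt{d/n}$ for all $F$.

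Let $\hat\nu^W(B)$ be the sample analogue of $\nu^W(B)$, and put
$$U=\hat\nu^W(B)+\hat\omega+C'\sqrt{d/n}.$$
Every structure in the extension satisfies $|\nu_s(B)-\nu^W(B)|\le\omega(F_s)$. For $C'$ large enough, Markov's inequality gives (2.1), and it gives (2.2) with $\varepsilon=2C'\sqrt{d/n}$. Complements are treated in the same way. ∎

### B.4 Proof of Theorem 4(c): Lower Bound

Let $k=\lfloor d/2\rfloor$, and let $\mathcal C$ shatter the points $y_1,\dots,y_k,y'_1,\dots,y'_k$. Fix $J$ with $\eta_J\le1/16$, and put
$$q=Jn,\qquad L=\lceil2\log k\rceil,\qquad M=r\min\Big\{1,\sqrt{\frac{kL}{e^3q}}\Big\},\qquad\delta=\frac M{L^2}.$$
For $u\in[-M,M]^k$, define $F^u$ by
$$P_0\{y_i\}=\frac1k,\qquad P_1\{y_i\}=\frac{r+(1-r)u_i}k,\qquad P_1\{y'_i\}=\frac{(1-r)(1-u_i)}k .$$
Then $\nu^W\{y_i\}=u_i/k$. By Lemma B.1, $F^u\in\mathcal M$ if all $u_i\ge0$.

**Step 1. Two distributions with matching moments.** Let $z_0,\dots,z_L$ be the extreme points of the Chebyshev polynomial of degree $L$ on $[0,M]$. Let $\lambda_0,\dots,\lambda_L$ be the corresponding Lagrange basis polynomials evaluated at $-\delta$. Then $f(-\delta)=\sum_j\lambda_jf(z_j)$ for every polynomial $f$ of degree at most $L$. The $\lambda_j$ sum to one and alternate in sign. Applying the identity to the Chebyshev polynomial gives
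$$\sum_j|\lambda_j|=\cosh\big(L\operatorname{arccosh}(1+2/L^2)\big)\le\cosh2<4 .$$
Put $w=1/\sum_j(\lambda_j)_+\in(2/5,1)$.

Let $\mu_0$ put mass $w(\lambda_j)_+$ at $z_j$. Let $\mu_1$ put mass $w$ at $-\delta$ and mass $w(-\lambda_j)_+$ at $z_j$. These probability measures have the same first $L$ moments. Let $\mu_2$ be $\mu_1$ conditioned on $[0,M]$.

**Step 2. Hidden labels.** Include each $i$ in a set $I$ independently with probability $1/(2-w)$. Given $I$, draw independent coordinates $u_i\sim\mu_1$ for $i\in I$ and $u_i\sim\mu_2$ for $i\notin I$. Draw $u^0$ in the same way with $\mu_0$ in place of $\mu_1$, so that $F^{u^0}\in\mathcal M$.

We have $\Pr(u_i<0)=w/(2-w)\ge1/4$. Given $u$, every negative coordinate belongs to $I$. The other coordinates belong to $I$ independently with probability exactly $1/2$.

Put $e_i=R(F^u)\{y_i\}-u_i/k$. It depends only on $u$, and $e_i\ge\delta/k$ when $u_i<0$. Given $u$,
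$$\sum_{i\in I}e_i-\sum_{i\notin I}e_i=\sum_{u_i<0}e_i+\sum_{u_i\ge0}\pm e_i$$
with independent fair signs. The last sum is nonnegative with conditional probability at least $1/2$. By Hoeffding's inequality, at least $k/5$ coordinates are negative except with probability $e^{-k/200}$. Hence
$$\Pr\Big(\sum_{i\in I}e_i-\sum_{i\notin I}e_i\ge\frac\delta5\Big)\ge\frac12-e^{-k/200}.\tag{B.2}$$

**Step 3. The two samples are indistinguishable given $I$.** Among $q$ observations, let $N_i$ count those with $D=Z=1$ and $Y\in\{y_i,y'_i\}$. The distribution of the data does not depend on $u$, except through the choices between $y_i$ and $y'_i$ in these observations.

Relative to $u_i=0$, one such choice has likelihood ratio $1+u_i\varphi$, where $\varphi(y_i)=(1-r)/r$ and $\varphi(y'_i)=-1$. At $u_i=0$, $\varphi$ has mean zero and variance at most $1/r$.

Expand the product of $N_i$ such ratios. Products of $\varphi$ over distinct sets of observations are orthogonal. The moments of $\mu_0$ and $\mu_1$ agree up to order $L$, and those of order $j$ differ by at most $2M^j$. By the Cauchy–Schwarz inequality, the total variation distance between the two mixtures for pair $i$, given $N_i$, is at most
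$$\Big\{\sum_{j>L}\binom{N_i}j\Big(\frac{M^2}r\Big)^j\Big\}^{1/2}.$$
Now $E\binom{N_i}j\le(q/k)^j/j!$ and $qM^2/(kr)\le L/e^3$. Using $j!\ge(j/e)^j$, the expectation of the last display is at most $(\sum_{j>L}e^{-2j})^{1/2}\le e^{-L}$.

Summing over pairs, the mixtures of $q$ draws from $F^u$ and from $F^{u^0}$ are within $ke^{-L}\le1/k$, given $I$.

**Step 4. Conclusion.** Let $\varepsilon>\ell_n(\tilde A)$. Given $I$, choose $B_1,B_2\in\mathcal C$ whose traces on the $2k$ points are $\{y_i:i\in I\}$ and $\{y_i:i\notin I\}$.

The quantity $\nu^W(B_j)$ has the same conditional mean $a_j$ under $u$ and $u^0$, and conditional variance at most $M^2/k$. So it is within $\delta/40$ of $a_j$ except with probability $\beta=1600L^4/k$.

Apply Lemma A.2 to $\nu_s(B_1)$ with threshold $a_1+\delta/40$, and to $1-\nu_s(B_2)$ with threshold $1-a_2+\delta/40$. The measure $R(F^u)$ is carried by the $2k$ points. Therefore, except with probability $4\beta+4\eta_J+2/k$,
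$$\sum_{i\in I}e_i\le\varepsilon+\frac\delta{20},\qquad\sum_{i\notin I}e_i\ge-\varepsilon-\frac\delta{20}.$$
For $k$ above an absolute constant, this exceptional probability is smaller than the right side of (B.2). The two events then intersect, which forces $\delta/5\le2\varepsilon+\delta/10$. Thus $\ell_n(\tilde A)\ge\delta/20$ for every extension. This is the stated bound. ∎

## C Proofs in Section 4

### C.1 Proof of Proposition 4.1

**Without a covariate.** For $F\notin\mathcal M$, put
$$\Delta(F)=2\big[F(Y=0,Z=0)-F(Y=0,Z=1)\big]_+ .$$
Assign $Y(1)=Y(0)=0$ to a part of $\{Y=0,Z=0\}$ with mass $\Delta(F)/2$. Give everyone else an unobserved outcome opposite to the observed one. This structure is in the universe, generates $F$, and has effect $\Delta(F)$. The same formula gives $\Delta$ on $\mathcal M$. It is a Lipschitz function of the mean of a bounded variable, so $\rho_n\le Cn^{-1/2}$.

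**With a covariate.** The universe and $A$ are polytopes, and $\Delta$ is identified linearly. By Theorem 3 it suffices to show that $b_1=1/4$.

Consider the structures that generate a point mass at $(y,d,z)$. If $z=1$, then $G_{0,0}=0$, so $G_{0,1}=0$ and $\Delta=0$. If $z=0$ and $y=1$, again $\Delta=0$. If $z=0$ and $y=0$, then $G_{0,0}$ can be any number $t_d\in[0,1]$, and $\Delta=2t_d$. So on $\mathcal M$, a rule of order one has mean
$$\sum_dt_d\Pr(Y=0,D=d\mid Z=0).$$

Let everyone in arm $Z=0$ fail in both sectors and choose sector $d$. If everyone in arm $Z=1$ also fails in both, then $\Delta=0$. If everyone in arm $Z=1$ succeeds in both, then $\Delta=1$. Both structures lie in $A$, and the rule has mean $t_d$ under each. Its worst absolute bias is therefore at least $1/2$.

For $t_0=t_1=1/2$, the bias is $\Pr(Y=0|Z=1)-\frac12\Pr(Y=0|Z=0)$. This lies in $[-1/2,1/2]$ on $\mathcal M$. Passing from $\Delta$ to $\theta_\pm$ gives $b_1=1/4$. ∎
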